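\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Reconstruction of embeddings without loss of reach]{Reconstruction of embeddings from intrinsic distances without loss of reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how to recover a Euclidean embedding of a compact set from intrinsic distances between finitely many of its points. The variational method of Puchkin, Spokoiny, Stepanov and Trevisan gives an almost isometry in the limit of dense samples, with no rate and no curvature bound for the result. We show that a different semidefinite program gives an exact isometry in the limit and retains the curvature bound. From an $h$-dense sample of any compact connected set of reach $\tau$, it produces in polynomial time a homotopy equivalent set of reach at least $(1-\eta)\tau$, with relative distortion $O(h/(\eta\tau))$ and constants independent of all dimensions. For a closed manifold, a second program produces a diffeomorphic submanifold of reach at least $\tau$, with distortion $O(h^2/\tau^2)$.
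\end{abstract}
\maketitle

\section{Introduction}
Let $M\subset\R^n$ be a compact set connected by rectifiable arcs, and let $d_M$ be its intrinsic distance. We observe numbers $d_{ij}\approx d_M(y_i,y_j)$ for unknown distinct points $y_1,\dots,y_k\in M$. The task is to construct a subset $\Sigma$ of a Euclidean space and points $x_i\in\Sigma$ with $d_\Sigma(x_i,x_j)\approx d_{ij}$. Badly crumpled sets can meet this requirement, so we also ask that $\Sigma$ be as regular as $M$. Regularity will be measured by the reach.

\subsection*{Existing results and methods}
Our starting point is Theorem~4.1 of Puchkin, Spokoiny, Stepanov and Trevisan~\cite{PSST}. Its hypotheses are
\begin{equation}\label{eq:old}
\begin{aligned}
d_M(x,y)&\le |x-y|+C_1|x-y|^2 &&\text{if } d_M(x,y)\le\varepsilon_0,\\
|x-y|&\ge C_2\,d_M(x,y) &&\text{for all }x,y\in M.
\end{aligned}
\end{equation}
For fixed $\varepsilon<\varepsilon_0$, it states that minimizers of certain discrete problems subconverge, as the sample fills $M$, to an embedding which changes intrinsic distances by a factor within $1\pm2C_1\varepsilon$. No rate is given. In their Remark~4.4 the authors explain that they do not impose the first inequality of~\eqref{eq:old} on the output, in order to keep the algorithm a simple semidefinite program.

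An abstract Riemannian manifold, with no isometric embedding, is reconstructed from distances in~\cite{FIKLN,FILN1}. The deterministic part of~\cite{FILN1} already has an error quadratic in the sample spacing, and we claim no novelty for this exponent. Verma~\cite{Ver} starts from a manifold given in coordinates and obtains almost isometric embeddings by Nash's spirals, whose curvature grows with the accuracy. Lower bounds for the reach of a fitted manifold are known when noisy coordinates are observed: see~\cite{FMN}, the bound $c\tau/d^6$ in dimension $d$ of~\cite{FILN2}, and the bound $\tau(1-C\sigma^2)$ at noise level $\sigma$ stated in~\cite{LY}. There the data come with an embedding of large reach. In our problem such an embedding has to be found.

\subsection*{Our contribution}
We improve the theorem of~\cite{PSST} in three ways.
\begin{itemize}
\item Under weaker hypotheses and in the same space $\R^n$, we obtain a limit which is exactly isometric and inherits the curvature estimate (Theorem~\ref{th:limit}). This part is elementary.
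\item We prove a finite sample theorem with absolute constants (Theorem~\ref{th:main}). For an $h$-dense sample of a set satisfying~\eqref{eq:old}, the output has positive reach, the homotopy type of $M$, and distortion $O((C_1h)^{2/3})$. If $\Reach M\ge\tau$, it has reach at least $(1-\eta)\tau$ and distortion $O(h/(\eta\tau))$. The set $M$ may have boundary, corners and parts of different dimensions, and the running time does not depend on these dimensions.
\item For closed manifolds we obtain a diffeomorphic submanifold with distortion $O(h^2/\tau^2)$ and no loss of reach (Theorem~\ref{th:man}).
\end{itemize}
We know of no earlier polynomial time method that finds, from intrinsic distances, an almost isometric embedding with nearly the original reach.

Like the program in~\cite[Section~5]{PSST}, ours carry no rank constraint. The polynomial time output therefore lies in some $\R^m$, where $m$ may exceed $n$. For a prescribed accuracy, $m$ is logarithmic in $k$.

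Several ingredients are borrowed. Bounds on pairwise distances were treated as a semidefinite program in~\cite{LLR}, and our bounds come from the description of the reach in~\cite{BLW}. The set $\Sigma$ of Section~\ref{sec:alg} is a variant of double offsets~\cite{CCLT}, skin surfaces~\cite{Ede} and the Lasry--Lions regularization~\cite{LL}. Comparison with spherical distances above a fixed scale is used in~\cite{ABL}, second order estimates for sampled paths in~\cite{ALG}, and flows of the distance function in~\cite{CCL}. The auxiliary manifold of Lemma~\ref{lm:ref} is defined as in~\cite{FMN,FILN2}.

\subsection*{Plan of the paper}
Section~\ref{sec:not} collects known facts. Section~\ref{sec:old} shows why the method of~\cite{PSST} cannot give an isometry, and Section~\ref{sec:var} modifies it. Section~\ref{sec:alg} treats finite samples of general sets, and Section~\ref{sec:man} treats manifolds. Two auxiliary lemmata are proved in the appendix.

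\section{Notation and preliminaries}\label{sec:not}
For a compact Euclidean set $S$, we write $d_S$ for its intrinsic distance. Its reach is the supremum of those $t$ for which every point at distance less than $t$ from $S$ has a unique nearest point in $S$. The nearest point then depends continuously on the point~\cite[4.8]{Fed}. A sample is \emph{$h$-dense} if each point of $M$ is within $d_M$-distance $h$ of it. Open balls are denoted by $B_r(x)$, and $B_r:=B_r(0)$.

Put
\[
\phi_\tau(s):=2\tau\sin\Big(\min\Big\{\frac{s}{2\tau},\frac\pi2\Big\}\Big).
\]
This function is concave in $s$ and nondecreasing in both $s$ and $\tau$. Theorem~1 of~\cite{BLW} says that
\begin{equation}\label{eq:blw}
\Reach S\ge\tau\iff |x-y|\ge\phi_\tau(d_S(x,y))\ \text{ for all }x,y\in S.
\end{equation}
Since $(\log(\sin u/u))'\le-u/3$ on $(0,\pi/2]$, for $0<R<1$, $0\le\theta\le\pi/2$ and $0\le\alpha\le1/2$ we have
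\begin{equation}\label{eq:sin}
R\sin\theta\ge(1-\alpha)\sin(R\theta)\ \Longrightarrow\ (1-R^2)\theta^2\le12\alpha.
\end{equation}

We use the following standard facts about a closed (compact, boundaryless) $C^{1,1}$ submanifold $M$ of reach at least $\tau$; see~\cite[4.18]{Fed} and~\cite{LW}. For $y,y'\in M$,
\begin{equation}\label{eq:fed}
\dist(y'-y,T_yM)\le|y'-y|^2/(2\tau).
\end{equation}
With absolute constants $c,C>0$, there is a chart of $M$, defined for $z\in T_yM$ with $|z|<c\tau$ and covering $M\cap B_{c\tau}(y)$, of the form
\begin{equation}\label{eq:graph}
\begin{gathered}
\psi_y(z)=y+z+n_y(z),\\
n_y(z)\perp T_yM,\qquad |n_y(z)|\le|z|^2/\tau,\qquad \operatorname{Lip}Dn_y\le C/\tau.
\end{gathered}
\end{equation}

Polynomial time refers to real arithmetic with elementary functions. The polynomial is in $k$, in $1/\delta$ for the accuracy parameter $\delta$ below, and in the logarithm of the ratio of the largest to the smallest positive input length. Each of our semidefinite programs has a bounded solution that satisfies the linear constraints with an explicit margin, so the ellipsoid method applies~\cite{GLS}. We also use the Johnson--Lindenstrauss lemma in deterministic form~\cite{EIO}: given $L\ge2$ vectors, one can compute in polynomial time a linear map into dimension $O(\alpha^{-2}\log L)$ that changes their norms by factors within $1\pm\alpha$.

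\section{The existing variational method}\label{sec:old}
The limit problem of~\cite{PSST} is to minimize
\[
F_\varepsilon(f):=\sup_{0<d_M(x,y)\le\varepsilon}\bigg|\frac{|f(x)-f(y)|^2}{d_M(x,y)^2}-1\bigg|
\]
over continuous maps with $|f(x)-f(y)|\ge C_2d_M(x,y)$ that vanish at a base point. Some distortion is forced by the functional itself.

\begin{example}
Let $M$ be a circle and let $f$ be an admissible map that preserves lengths. The quotients above are at most $1$, and their infimum $a$ is positive. Also $a<1$, because a closed curve cannot be locally straight. The map $\sqrt{2/(1+a)}\,f$ is admissible, and on it the functional is at most $(1-a)/(1+a)<1-a=F_\varepsilon(f)$. Thus no minimizer preserves lengths, whatever the value of $\varepsilon$.
\end{example}

\section{Variational setting}\label{sec:var}
We replace the functional by constraints acting at all scales. Let $M$ have finite intrinsic diameter $D$. A \emph{profile} of $M$ is a lower semicontinuous function $\phi$ on $[0,D]$ such that
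\[
\inf_{s>0}\frac{\phi(s)}s>0,\qquad\lim_{s\to0}\frac{\phi(s)}s=1,\qquad |x-y|\ge\phi(d_M(x,y))\ \text{ on }M\times M.
\]

\begin{theorem}\label{th:limit}
Let $\phi$ be a profile of $M\subset\R^n$, let the closed sets $Y_k\subset M$ converge to $M$ in the Hausdorff distance, and let $E$ be $\R^n$ or $\ell^2$.
\begin{itemize}
\item[(i)] For every $k$ there is a map $f_k\colon Y_k\to E$ with
\begin{equation}\label{eq:P}
\phi(d_M(x,y))\le|f_k(x)-f_k(y)|\le d_M(x,y)\quad\text{for all }x,y\in Y_k.
\end{equation}
\item[(ii)] For any such maps, after rigid motions and passage to a subsequence, $\sup_{Y_k}|f_k-f|\to0$ for some $f\colon M\to E$ that satisfies~\eqref{eq:P} on all of $M$.
\item[(iii)] The map $f$ is a bi-Lipschitz embedding, $\phi$ is a profile of $\Sigma:=f(M)$, and $d_\Sigma(f(x),f(y))=d_M(x,y)$ for all $x,y\in M$.
\end{itemize}
\end{theorem}

\begin{remark}
Assume~\eqref{eq:old}, and let $q$ be the inverse function of $s\mapsto s+C_1s^2$. Take $\phi(s)=\max\{q(s),C_2s\}$ for $s<\varepsilon_0$, and $\phi(s)=C_2s$ otherwise. Then $\Sigma$ satisfies~\eqref{eq:old} with the same constants, the first inequality holding at distances less than $\varepsilon_0$. The local estimate of~\cite{PSST} holds for all $\varepsilon$ at once, since $q(s)\ge s(1-C_1s)$. If $\Reach M\ge\tau$, the choices $\phi=\phi_\tau$ and $E=\R^n$ give $\Reach\Sigma\ge\tau$.
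\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
The inclusion map proves~(i).

The distance $d_M$ is equivalent to the Euclidean one. Hence there are retractions $\pi_k\colon M\to Y_k$, not necessarily continuous, with $\sup_x d_M(x,\pi_kx)\to0$. The maps $g_k:=f_k\circ\pi_k$ satisfy $|g_k(x)-g_k(y)|\le d_M(x,y)+o(1)$ uniformly. Fix a dense sequence $a_0,a_1,\dots$ in $M$. By rigid motions arrange that $g_k(a_0)=0$ and, if $E=\ell^2$, that $g_k(a_j)$ lies in the span of the first $j$ basis vectors for $j\le k$. A diagonal subsequence converges at every $a_j$. By the uniform estimate and compactness, it converges uniformly on $M$. The inequalities~\eqref{eq:P} pass to the limit by lower semicontinuity. This proves~(ii).

By~\eqref{eq:P}, the map $f$ is bi-Lipschitz, and $|f(x)-f(y)|/d_M(x,y)\to1$ uniformly as $d_M(x,y)\to0$. So $f$ preserves the length of every curve. Every curve in $\Sigma$ is the image of a curve in $M$, and~(iii) follows.
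\end{proof}

\section{Discrete setting and algorithm}\label{sec:alg}
A finite sample yields only finitely many points. Joining them by segments, or surrounding them by balls, typically gives a set of reach zero. We now fill them in differently.

Fix parameters $\tau,\delta>0$ and assume the following.
\begin{itemize}
\item[(H1)] $|x-y|\ge(1-\delta^2)\phi_\tau(d_M(x,y))$ for all $x,y\in M$.
\item[(H2)] Each $y\in M$ is within distance $\delta^2\tau$ of the convex hull of $\{y_i:|y_i-y|\le\delta\tau\}$.
\item[(H3)] $d_{ij}=d_{ji}$ and $|d_{ij}-d_M(y_i,y_j)|\le\delta^2d_M(y_i,y_j)$ for all $i,j$.
\end{itemize}
The algorithm first finds $x_1,\dots,x_k\in\R^m$ with
\begin{equation}\label{eq:Q}
(1-5\delta^2)\phi_\tau(d_{ij})\le|x_i-x_j|\le(1+5\delta^2)d_{ij}\quad\text{for all }i,j.
\end{equation}
After squaring, these conditions are linear in the Gram matrix of the $x_i$. For a probability vector $\lambda\in\R^k$, put $x_\lambda:=\sum\lambda_ix_i$ and $y_\lambda:=\sum\lambda_iy_i$. Given $t,r>0$, the output is
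\begin{equation}\label{eq:Sigma}
\Sigma:=\{x\in\R^m:\Theta(x)\le r^2\},\qquad
\Theta(x):=\min_\lambda\Big(\sum_i\lambda_i|x-x_i|^2+2t|x-x_\lambda|\Big).
\end{equation}
Evaluating $\Theta$ is a convex problem in $k$ variables.

\begin{theorem}\label{th:main}
There are absolute constants $C_3,C_4,C$ with the following property. Assume \textup{(H1)--(H3)}, let $C_4\delta\le\eta\le1/2$, and set $t:=(1-\eta)\tau$ and $r:=C_3\delta\tau/\sqrt\eta$.
\begin{itemize}
\item[(i)] Problem~\eqref{eq:Q} has a solution with $m=n$. A solution with $m\le\min\{k,C\delta^{-4}\log k\}$ can be computed in polynomial time.
\end{itemize}
For every solution of~\eqref{eq:Q}, in any dimension, the set~\eqref{eq:Sigma} has these properties.
\begin{itemize}
\item[(ii)] It is compact, contains all the $x_i$, and $\Reach\Sigma\ge(1-\eta)\tau$.
\item[(iii)] For all $i,j$,
\[
|d_\Sigma(x_i,x_j)-d_M(y_i,y_j)|\le\frac{C\delta^2}\eta\,d_M(y_i,y_j).
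\]
\item[(iv)] There is a homotopy equivalence $f\colon M\to\Sigma$, with $(C\delta^2\tau/\eta)$-dense image, such that $|f(y_i)-x_i|\le C\delta^2\tau/\eta$ and
\[
|d_\Sigma(f(y),f(y'))-d_M(y,y')|\le\frac{C\delta^2}\eta\,\big(\tau+d_M(y,y')\big)\quad\text{for all }y,y'\in M.
\]
\end{itemize}
\end{theorem}

In the next three remarks the sample is $h$-dense, with $h$ small.

\begin{remark}[Sets of positive reach]\label{rm:reach}
If $\Reach M\ge\tau$, then (H1) and (H2) hold with $\delta^2=h/\tau$. The distortion is $Ch/(\eta\tau)$. Taking $\eta=C_4\delta$ and dilating $\Sigma$ by $(1-\eta)^{-1}$ gives reach at least $\tau$ with distortion $C\sqrt{h/\tau}$. We do not know whether this last rate can be improved in polynomial time for general sets.
\end{remark}

\begin{remark}[Closed manifolds]
If $M$ is moreover a closed $C^{1,1}$ submanifold, then (H2) holds with $\delta=4h/\tau$, and the distortion is $Ch^2/(\eta\tau^2)$. Indeed, for each unit vector $e\in T_yM$, a sample point within $h$ of $\psi_y(2he)$ satisfies $|y_i-y|\le4h$ and $(y_i-y)\cdot e\ge h$. By separation, some convex combination of these vectors $y_i-y$ is normal to $T_yM$. Its norm is at most $8h^2/\tau$ by~\eqref{eq:fed}.
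\end{remark}

\begin{remark}[The class of~\cite{PSST}]
Assume only~\eqref{eq:old}. Put $\delta:=(4C_1h)^{1/3}$ and $\tau:=\delta/(4C_1)$, and let $h$ be so small that $2\tau\le C_2\varepsilon_0$. Since $\delta^2\tau=h$, (H2) holds. If $s:=d_M(x,y)\le\pi\tau$ and $s\le\varepsilon_0$, then
\[
(1-\delta^2)\frac{\phi_\tau(s)}s\le1-\frac{\delta^2}2-\frac{s^2}{30\tau^2}\le1-\frac{\delta s}{4\tau}=1-C_1s\le\frac{|x-y|}s.
\]
In all other cases~\eqref{eq:old} gives $|x-y|\ge2\tau$. So (H1) holds, and $\eta=1/2$ gives distortion $C(C_1h)^{2/3}$.
\end{remark}

\begin{remark}[Sharpness]\label{rm:sharp}
Under (H3) the order $\delta^2$ in~(iii) is optimal, because exact data from a fine sample of a sphere are also admissible for its dilate by $1+\delta^2/2$. In Remark~\ref{rm:reach}, the additive error of order $h$ in~(iv) is unavoidable even for exact data: the segments $[0,\tau]$ and $[-h,\tau+h]$ have a common $h$-dense sample. So do a segment and a thin rectangle, hence $f$ cannot be required to be a homeomorphism.
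\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The points $y_i$ satisfy~\eqref{eq:Q} with $3$ in place of $5$, with a relative margin of order $\delta^2$. Solving that semidefinite program, and applying the Johnson--Lindenstrauss lemma with $\alpha=\delta^2$ when it lowers the dimension, proves~(i).

For the rest, scale so that $\tau=1$. All implied constants are absolute. We fix $C_3\ge4$ in Step~2. We then take $C_4$ so large that $r^2\le\eta/2$ and that $\delta\le r$ are as small as the argument requires. By (H3) and concavity of $\phi_\tau$,
\begin{equation}\label{eq:E}
(1-7\delta^2)\phi_\tau(d_M(y_i,y_j))\le|x_i-x_j|\le(1+7\delta^2)d_M(y_i,y_j).
\end{equation}
Let $\diam\lambda$ be the $d_M$-diameter of $\{y_i:\lambda_i\ne0\}$. We shall use the identity
\begin{equation}\label{eq:var}
\sum_i\lambda_i|z-x_i|^2=|z-x_\lambda|^2+V(\lambda),\qquad V(\lambda):=\frac12\sum_{i,j}\lambda_i\lambda_j|x_i-x_j|^2.
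\end{equation}
By (H1) and (H2), each $y\in M$ has a probability vector $\lambda(y)$ with $\diam\lambda(y)\le4\delta$ and $|y-y_{\lambda(y)}|\le\delta^2$. At sample points we take unit masses.

\emph{Step 1: comparison of the two configurations.}
By (H1) and~\eqref{eq:E}, if one of $|x_i-x_j|$, $|y_i-y_j|$, $d_M(y_i,y_j)$ is at most $1$, all three agree within a factor $2$. If they are $O(\rho)$, where $\rho\ge\delta$ is small, their squares agree up to $O(\rho^4)$. When $\sum a_i=0$, we have $|\sum a_ix_i|^2=-\frac12\sum a_ia_j|x_i-x_j|^2$. Hence, if also $\sum|a_i|\le4$ and $\diam a=O(\rho)$,
\begin{equation}\label{eq:transfer}
\Big|\sum a_ix_i\Big|^2=\Big|\sum a_iy_i\Big|^2+O(\rho^4).
\end{equation}

Call a polygon $(p_j)$ \emph{$\rho$-regular} if its edges have lengths comparable to $\rho$ and $p_{j+1}-2p_j+p_{j-1}=O(\rho^2)$. Let $\lambda^j$ be probability vectors with $\diam\lambda^j=O(\rho)$. Applying~\eqref{eq:transfer} to their first and second differences gives the following statement.
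\begin{itemize}
\item[$(*)$] If one of the polygons $(x_{\lambda^j})$, $(y_{\lambda^j})$ is $\rho$-regular, so is the other, and their lengths agree up to a factor $1+O(\rho^2)$.
\end{itemize}

\emph{Step 2: nearest points are close to one another.}
Let $X:=\{x_1,\dots,x_k\}$, suppose $R:=\dist(z,X)\le1-\eta/2$, and let $x_a,x_b$ be nearest to $z$. We claim that $|x_a-x_b|\le r$.

Write $|x_a-x_b|=2R\sin\theta$ with $\theta\in[0,\pi/2]$. We may assume that $|x_a-x_b|$, and hence $R$, exceeds a large absolute multiple of $\delta$. Divide a shortest path in $M$ from $y_a$ to $y_b$ into equal arcs of length between $\delta$ and $2\delta$, with endpoints $p_j$. By Lemma~\ref{lm:poly} and $(*)$, the polygon $(x_{\lambda(p_j)})$ joins $x_a$ to $x_b$ and has length at most $(1+C\delta^2)d_M(y_a,y_b)$.

Each point on this polygon has the form $x_\lambda$ with $V(\lambda)\le C\delta^2$. By~\eqref{eq:var}, its distance from $z$ is at least $\sqrt{R^2-C\delta^2}$. Radial projection shows that the polygon has length at least $2\theta\sqrt{R^2-C\delta^2}$. Thus
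\[
d_M(y_a,y_b)\ge(1-C\delta^2/R^2)\,2R\theta.
\]
By~\eqref{eq:E} and concavity, $R\sin\theta\ge(1-C\delta^2/R^2)\sin(R\theta)$. Since $1-R^2\ge\eta/2$, implication~\eqref{eq:sin} gives $|x_a-x_b|\le2R\theta\le C\delta/\sqrt\eta$. The claim follows for a suitable $C_3$.

\emph{Step 3: the reach.}
We have $t^2+r^2\le(1-\eta/2)^2$, so Step~2 verifies the hypothesis of Lemma~\ref{lm:fill}. That lemma proves~(ii). By (H1) and~\eqref{eq:blw}, both $S=M$ and $S=\Sigma$ now satisfy
\begin{equation}\label{eq:both}
|p-q|\ge(1-r^2)\phi_{1/2}(d_S(p,q))\quad\text{for }p,q\in S.
\end{equation}
In particular, $d_S(p,q)\le(1+Cr^2)|p-q|$ when $|p-q|=O(r)$.

\emph{Step 4: the distances.}
Call $y\in M$ and $x\in\Sigma$ \emph{matched} if some $\lambda$ satisfies
\[
\diam\lambda\le2r,\qquad|y-y_\lambda|\le17r^2,\qquad|x-x_\lambda|\le r^2.
\]
Every $y\in M$ is matched with $x_{\lambda(y)}$, which belongs to $\Sigma$ because $V(\lambda(y))\le r^2$. Every $x\in\Sigma$ is matched with some point of $M$, by Lemmata~\ref{lm:fill} and~\ref{lm:retr}(b).

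Let $S,S'$ be the sets $M,\Sigma$ in either order, and let $p,q\in S$ be matched with $p',q'\in S'$. We show that
\begin{equation}\label{eq:match}
d_{S'}(p',q')\le(1+Cr^2)d_S(p,q)+Cr^2.
\end{equation}
If $d_S(p,q)<r$, then~\eqref{eq:transfer} gives $|p'-q'|\le|p-q|+Cr^2$, and~\eqref{eq:both} applies.

If $r\le d_S(p,q)<\infty$, inscribe an $r$-regular polygon in a shortest path, using Lemma~\ref{lm:poly}(a). Choose a matched point and a corresponding $\lambda$ for each vertex, taking $p'$ and $q'$ at the ends. Move the vertices to their barycenters, pass to the other configuration by $(*)$, and then move the vertices to the matched points. By Lemma~\ref{lm:poly}(b), the final polygon is $r$-regular and has length at most $(1+Cr^2)d_S(p,q)+Cr^2$. Its vertices lie in $S'$, so applying~\eqref{eq:both} to each edge proves~\eqref{eq:match}. The case $S=M$ shows that $d_\Sigma$ is finite.

For the pairs $(y_i,x_i)$ and $(y_j,x_j)$ the endpoints equal their barycenters. Hence the additive term is absent when $d_S(p,q)\ge r$. When $d_S(p,q)<r$, it is absent by~\eqref{eq:E} and~\eqref{eq:both}. This proves~(iii).

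\emph{Step 5: the topology.}
Choose finitely many matched pairs $(y^a,x^a)$ such that the balls $B_{r^2}(y^a)$ cover $M$, and a subordinate continuous partition of unity $(\chi_a)$. By~\eqref{eq:match}, the point $\sum\chi_a(y)x^a$ is within $Cr^2$ of every point matched with $y$. The same holds for its nearest point $f(y)$ in $\Sigma$, and $f$ is continuous.

Construct $g\colon\Sigma\to M$ in the same way, using the retraction of Lemma~\ref{lm:retr}(a) in place of the nearest point map. By~\eqref{eq:match}, both $g\circ f$ and $f\circ g$ move points by at most $Cr^2$. The linear homotopies to the identity, followed by the respective retractions, show that $f$ is a homotopy equivalence. The estimates in~(iv) follow from~\eqref{eq:both}, \eqref{eq:match} and the bound on $f\circ g$.
\end{proof}

It remains to prove the lemma used in Step~3.

\begin{lemma}\label{lm:fill}
Suppose that, whenever $\dist(z,X)^2\le t^2+r^2$, the points of $X$ nearest to $z$ form a set of diameter at most $r$. Then the set~\eqref{eq:Sigma} is compact, contains $X$, and has reach at least $t$. Each $x\in\Sigma$ is within $r^2/(2t)$ of the convex hull of a subset of $X$ of diameter at most $r$.
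\end{lemma}

\begin{proof}
The function $\Theta$ is continuous, vanishes on $X$, and is at least $\dist(\cdot,X)^2$. So $\Sigma$ is compact and contains $X$. The expression $\sum\lambda_i|x+w-x_i|^2-|w|^2$ is affine in each of $\lambda$ and $w$. Its maximum over $|w|\le t$ is the quantity minimized in~\eqref{eq:Sigma}. By the minimax theorem,
\begin{equation}\label{eq:dual}
\Theta(x)=\max_{|w|\le t}\big(\dist(x+w,X)^2-|w|^2\big).
\end{equation}

For $x\in\Sigma$, take a saddle point $(\lambda,w)$ and put $z:=x+w$. Then $\lambda$ is supported on points nearest to $z$, and $\dist(z,X)^2\le t^2+r^2$. So its support has diameter at most $r$, and $V(\lambda)\le r^2/2$. By~\eqref{eq:var},
\[
\Theta(x)=V(\lambda)+|x-x_\lambda|^2+2t|x-x_\lambda|,
\]
which gives the last assertion.

Now let $x\in\partial\Sigma$. Then $\Theta(x)=r^2$, so $x\ne x_\lambda$, and therefore $w=t(x-x_\lambda)/|x-x_\lambda|$. Using this $\lambda$ in~\eqref{eq:Sigma} shows that $\Sigma$ contains the closed ball centered at $x_\lambda$ and passing through $x$. Also $\dist(z,X)^2=t^2+r^2$, so by~\eqref{eq:dual} the ball $B_t(z)$ misses $\Sigma$.

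Suppose that $x$ is a nearest point of $\Sigma$ to some $p$ with $0<|p-x|<t$. The ball $B_{|p-x|}(p)$ misses the inner ball, so the two are tangent at $x$, and $p$ lies between $x$ and $z$. The closure of $B_{|p-x|}(p)$ is then contained in $B_t(z)\cup\{x\}$. Thus $x$ is the only nearest point.
\end{proof}

\section{How to keep the whole reach of a manifold}\label{sec:man}
In this section, constants and the degree of the running time may depend on the dimension $d$ of $M$, but on nothing else.

\begin{theorem}\label{th:man}
Let $M\subset\R^n$ be a closed connected $C^{1,1}$ submanifold of dimension $d\ge1$ and reach at least $\tau$. Let the sample be $h$-dense, let $\delta:=h/\tau\le c(d)$, and assume \textup{(H3)}. From $d,h,\tau$ and $(d_{ij})$ one can compute in polynomial time a smooth closed submanifold $\Sigma\subset\R^m$, given by charts, and points $x_i\in\Sigma$, such that $m\le C\delta^{-4}\log k$ and:
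\begin{itemize}
\item[(i)] $\Reach\Sigma\ge\tau$;
\item[(ii)] there is a $C^{1,1}$ diffeomorphism $f\colon M\to\Sigma$ with $|f(y_i)-x_i|\le C\delta^2h$ and
\[
|d_\Sigma(f(y),f(y'))-d_M(y,y')|\le C\delta^2d_M(y,y')\quad\text{for all }y,y'\in M.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The data do not depend on the embedding, so $\tau$ may be the reach of any isometric copy of $M$ in any Euclidean space. Under (H3) the order $\delta^2$ is optimal, as in Remark~\ref{rm:sharp}. Assertion~(i) is optimal up to a factor $1+C\delta^2$. To see this, let $M$ be a product of circles of radius $\tau$. By~(ii), $\Sigma$ has a closed geodesic of length at most $2\pi\tau(1+C\delta^2)$. Its total curvature is at least $2\pi$, so $\Reach\Sigma\le\tau(1+C\delta^2)$.
\end{remark}

From now on we scale so that $h=1$ and $\tau=1/\delta$. Density of the sample and~\eqref{eq:graph} give $c\tau\le\diam M\le Ck$, so $1/\delta\le Ck$. Let $P$ be a maximal set of indices with $d_{pq}\ge1$ for distinct $p,q\in P$. The points $y_p$, $p\in P$, are $2.1$-dense and $1/2$-separated. By~\eqref{eq:graph}, a ball of bounded radius contains boundedly many of them. Write $\psi_p:=\psi_{y_p}$ and $z_p:=\psi_p^{-1}$, where $T_{y_p}M$ is identified isometrically with $\R^d$.

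\begin{proof}[Proof of Theorem~\ref{th:man}]
Lemma~\ref{lm:ref} below provides a known manifold $N$ with charts $\varphi_p$, and an unknown diffeomorphism $\Phi\colon N\to M$. For a map $F$ on $N$, put $F_p:=F\circ\varphi_p$. We look for $F$ such that, for all $p,q\in P$, $z,z'\in B_3$ and unit $v\in\R^d$,
\begin{equation}\label{eq:adm}
\begin{aligned}
\big||DF_p(z)v|^2-1\big|&\le A\delta^2,\\
|D^2F_p(z)(v,v)|&\le\delta(1+A\delta^2),\\
|F_p(z)-F_q(z')|&\ge2\tau(1-A\delta^2)\quad\text{if }d_{pq}\ge\pi\tau-10.
\end{aligned}
\end{equation}
The constant $A=A(d)$ will be enlarged a bounded number of times.

\emph{Step 1: $\Phi$ satisfies~\eqref{eq:adm} almost everywhere, even on $B_4$.}
We have $\Phi_p=\psi_p\circ(\mathrm{id}+e_p)$ with $e_p=O(\delta^2)$ in $C^{1,1}$. Together with~\eqref{eq:graph}, this gives the first line.

By~\eqref{eq:fed}, the component of $D^2\Phi_p(v,v)$ normal to $M$ has norm at most $\delta|D\Phi_pv|^2\le\delta(1+C\delta^2)$. Up to an error $O(\delta^2)$, the vector $D^2\Phi_p(v,v)$ is a value of $D^2n_{y_p}$. Such a value has norm $O(\delta)$ and is orthogonal to $T_{y_p}M$. The tangent spaces in the chart make an angle $O(\delta)$ with $T_{y_p}M$, so the tangential component is $O(\delta^2)$. Pythagoras' theorem gives the second line.

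In the third line the two points are at intrinsic distance at least $\pi\tau-20$. By~\eqref{eq:blw}, their Euclidean distance is at least $2\tau\cos(10\delta)$.

\emph{Step 2: reduction to a semidefinite program.}
Take an explicit smooth partition of unity $(\chi_q)$ on $N$, supported in the sets $\varphi_q(B_4)$ and with bounded derivatives. Let $\kappa_s$ be a standard mollifier of radius $s:=\delta^3$, and consider
\[
\sum_q\chi_q\cdot(\Phi_q*\kappa_s)\circ\varphi_q^{-1}.
\]
In the chart $\varphi_p$, on the support of $\chi_q$, the $q$th convolution is an average of maps $\Phi_p\circ T$. Here $T$ represents a translation of length at most $s$ in the chart $\varphi_q$, so $T=\mathrm{id}+O(s)$ in $C^2$. Thus on $B_3$ this convolution is $\Phi_p+O(s)$ in $C^1$, and its second derivative in any unit direction has norm at most $\delta(1+A\delta^2)+Cs$. Since $\sum\chi_q=1$, the terms containing derivatives of the $\chi_q$ add up to $O(s)$. The sum therefore satisfies~\eqref{eq:adm}.

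Translate $M$ so that $|\Phi|\le Ck$, and replace the convolutions by Riemann sums on the lattice $(s^4/k)\mathbb Z^d$. The error in $C^2$ is $O(s)$. We obtain a solution of~\eqref{eq:adm} of the form
\begin{equation}\label{eq:span}
F=\sum_{q,u}c_{q,u}\,\chi_q\,\kappa_s(\varphi_q^{-1}(\cdot)-u),\qquad|c_{q,u}|\le Ck,
\end{equation}
where $u$ runs over the lattice points in $B_5$. There are at most $k^C$ terms. Their scalar factors are known and have $C^3$ norms at most $k^C$.

The squares of the norms occurring in~\eqref{eq:adm} and~\eqref{eq:span} are linear in the Gram matrix of the vectors $c_{q,u}$. For every map~\eqref{eq:span}, in any dimension, they are $k^C$-Lipschitz in $(z,z',v)$. Impose~\eqref{eq:adm} only on a net of these parameters, of mesh $k^{-C'}$, so fine that the squares vary by at most $\delta^4$ between a parameter and the net. Keep the bounds on the coefficients. After doubling the constants, we have a semidefinite program of polynomial size which is feasible with an inverse polynomial margin.

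Solve it, and apply the Johnson--Lindenstrauss lemma with $\alpha=\delta^2$ to all vectors occurring in its constraints, including the coefficients. This gives a smooth map $F\colon N\to\R^m$, with $m\le C\delta^{-4}\log k$, which satisfies~\eqref{eq:adm} for all parameters.

\emph{Step 3: the reach of $F(N)$.}
By the first line of~\eqref{eq:adm}, $F$ is an immersion, and the metrics induced by $F$ and $\Phi$ agree up to a factor $1+O(\delta^2)$. Let $x,x'\in N$ be at distance $\ell$ in the metric induced by $F$. Let $\gamma$ be the image under $F$ of a unit speed shortest path between them. By the first two lines, $|\gamma''|\le1/\tau_1$ with $\tau_1=\tau(1-C\delta^2)$.

If $\ell\le\pi\tau$, then $\gamma'(u)\cdot\gamma'(\ell/2)\ge\cos((u-\ell/2)/\tau_1)$, and integration gives
\[
|F(x)-F(x')|\ge2\tau_1\sin(\ell/(2\tau_1)).
\]
The right side equals $\phi_{\tau_1}(\ell)$ for $\ell\le\pi\tau_1$. It is at least $2\tau(1-C\delta^2)$ for $\pi\tau_1\le\ell\le\pi\tau$.

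If $\ell>\pi\tau$, then $d_M(\Phi(x),\Phi(x'))\ge\pi\tau-1$. Choose $p,q$ with $x\in\varphi_p(B_3)$ and $x'\in\varphi_q(B_3)$. Then $d_{pq}\ge\pi\tau-10$, so the third line of~\eqref{eq:adm} applies.

In all cases $|F(x)-F(x')|\ge\phi_{\tau_2}(\ell)$ for some $\tau_2=\tau(1-C'\delta^2)$. So $F$ is an embedding, and $\Reach F(N)\ge\tau_2$ by~\eqref{eq:blw}. Multiply $F$ by $\tau/\tau_2$, and put $\Sigma:=F(N)$, $f:=F\circ\Phi^{-1}$ and $x_i:=F(u_i)$, with $u_i$ as in Lemma~\ref{lm:ref}. Both assertions follow.
\end{proof}

\begin{lemma}\label{lm:ref}
One can compute a smooth closed manifold $N$, charts $\varphi_p\colon B_{19}\to N$ for $p\in P$, and points $u_i\in N$, with the following properties. The sets $\varphi_p(B_3)$ cover $N$, the charts have bounded overlap, and the transition maps have bounded derivatives of each order. For suitable identifications $T_{y_p}M\cong\R^d$, there is a $C^{1,1}$ diffeomorphism $\Phi\colon N\to M$ such that $|\Phi(u_i)-y_i|\le C\delta^2$ and
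\[
\Phi\circ\varphi_p=\psi_p\circ(\mathrm{id}+e_p)\ \text{ on }B_{17},\qquad\|e_p\|_{C^{1,1}}\le C\delta^2.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: local coordinates.}
Compute a solution $\xi_1,\dots,\xi_k$ of~\eqref{eq:Q}; feasibility uses only (H1) and (H3). By~\eqref{eq:E}, if $|\xi_i-\xi_j|\le100$, then $d_M(y_i,y_j)\le|\xi_i-\xi_j|+1$. For $y_i,y_j$ within distance $100$ of $y_p$, estimates~\eqref{eq:E} and~\eqref{eq:graph} give, by polarization,
\begin{equation}\label{eq:gram}
(\xi_i-\xi_p)\cdot(\xi_j-\xi_p)=z_p(y_i)\cdot z_p(y_j)+O(\delta^2).
\end{equation}
Among the $q\in P$ with $d_{pq}\le10$, choose $p_1,\dots,p_d$ maximizing the Gram determinant of the vectors $\xi_{p_a}-\xi_p$. For each unit $e\in\R^d$ some such $q$ has $z_p(y_q)\cdot e\ge2$: take $y_q$ near $\psi_p(5e)$. Choosing $e$ successively orthogonal to the vectors already found, and using~\eqref{eq:gram}, we see that the maximum is at least $1$. Hence the $z_p(y_{p_a})$ form a basis of $\R^d$ whose matrix and inverse matrix are bounded.

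Let $U_p$ be a linear isometry of $\R^d$ onto the span of the $\xi_{p_a}-\xi_p$. Put
\[
\Pi_p:=I-U_pU_p^T,\qquad\zeta_p(x):=U_p^T(x-\xi_p),\qquad\omega_p(x):=\Pi_p(x-\xi_p).
\]
By~\eqref{eq:gram}, the linear map $z_p(y_{p_a})\mapsto\xi_{p_a}-\xi_p$ is within $O(\delta^2)$ of an isometry. Identify $T_{y_p}M$ with $\R^d$ so that this isometry is $U_p$. Now use~\eqref{eq:gram}, first with $j=p_a$ and then with $j=i$, to get
\begin{equation}\label{eq:coord}
\zeta_p(\xi_i)=z_p(y_i)+O(\delta^2),\qquad\omega_p(\xi_i)=O(\delta)\qquad\text{if }d_M(y_i,y_p)\le100.
\end{equation}
Applied to $i=q,q_1,\dots,q_d$, this gives $\|\Pi_p-\Pi_q\|\le C\delta$ whenever $d_M(y_p,y_q)\le50$.

\emph{Step 2: the manifold.}
On $\Omega:=\bigcup_pB_{20}(\xi_p)$, define a partition of unity $(\beta_q)$ by normalizing translates of a fixed radial cutoff that equals $1$ on $B_{20}$ and vanishes outside $B_{21}$. Let $b:=\sum\beta_q\omega_q$. Let $\Pi(x)$ be the spectral projection of $\sum\beta_q(x)\Pi_q$ for the eigenvalues above $1/2$. Set
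\[
N:=\{x\in\Omega:\Pi(x)b(x)=0\}.
\]
On $B_{20}(\xi_p)$ we have $b=\omega_p+O(\delta)$ and, by Cauchy's integral formula, $\Pi=\Pi_p+O(\delta)$, in each $C^j$ norm. We use operator norms, so the ambient dimension does not enter.

Since $\Pi_p$ is injective on the range of $\Pi(x)$, the equation of $N$ is equivalent to $\Pi_p\Pi b=0$. This has the form $\omega_p=H(\zeta_p,\omega_p)$, with $H=O(\delta)$ in each $C^j$. By the contraction principle, its solutions with $|\zeta_p|<19$ form a graph $\omega_p=\nu_p(\zeta_p)$, with $\nu_p=O(\delta)$ in each $C^j$. Put $\varphi_p(z):=\xi_p+U_pz+\nu_p(z)$. Iteration and implicit differentiation evaluate this chart and its derivatives to any inverse polynomial accuracy. The transition maps $\zeta_q\circ\varphi_p$ have bounded derivatives.

If $x\in N\cap B_{20}(\xi_p)$, choose $q\in P$ with $y_q$ within $2.1$ of $\psi_p(\zeta_p(x))$. Since $\omega_p(x)=O(\delta)$, \eqref{eq:coord} gives $|x-\xi_q|<3$. Thus the sets $\varphi_q(B_3)$ cover $N$, and $N$ is a closed manifold.

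\emph{Step 3: a map of $M$ into a neighborhood of $N$.}
Put $G_q:=\xi_q+U_qz_q$ and $G:=\sum\alpha_qG_q$. Here $(\alpha_q)$ is a partition of unity on $M$, bounded in $C^{1,1}$, with $\alpha_q$ supported in $B_4(y_q)$.

Suppose the support of $\alpha_q$ meets $\psi_p(B_{19})$. The tangent spaces at $y_p$ and $y_q$ make an angle $O(\delta)$. By~\eqref{eq:graph}, on regions of bounded size $z_p$ is therefore an affine function of $z_q$, up to $O(\delta^2)$ in $C^{1,1}$. The functions $\zeta_p\circ G_q$ and $\omega_p\circ G_q$ are exactly affine in $z_q$. For $i=q,q_1,\dots,q_d$ we have $G_q(y_i)=\xi_i+O(\delta^2)$, and an affine function of $z_q$ is controlled by its values at these points. So~\eqref{eq:coord} gives $\zeta_p\circ G_q=z_p+O(\delta^2)$ and $\omega_p\circ G_q=O(\delta)$ in $C^{1,1}$. Summing, we get in $C^{1,1}(B_{19})$
\[
a(z):=\zeta_p(G(\psi_p(z)))=z+O(\delta^2),\qquad w(z):=\omega_p(G(\psi_p(z)))=O(\delta).
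\]

\emph{Step 4: the diffeomorphism.}
For $|z|<18$, the point $G(\psi_p(z))$ is within $O(\delta)$ of $\varphi_p(z)$. Any point of $N$ nearest to it therefore has the form $\varphi_p(z')$, where
\[
z'=a(z)-D\nu_p(z')^T\big(\nu_p(z')-w(z)\big).
\]
As a function of $(z,z')$, the right side is $z+O(\delta^2)$ in $C^{1,1}$. So the solution is unique, and $z'=z+O(\delta^2)$ in $C^{1,1}$.

Consequently, $G$ followed by the nearest point map is a local $C^{1,1}$ diffeomorphism $\Psi\colon M\to N$. It is injective on each $\psi_p(B_{18})$, and the image of this set contains $\varphi_p(B_{17})$. In particular $\Psi$ is onto. If $\Psi(y)=\Psi(y')$, choose $y_p,y_q$ within $2.1$ of $y,y'$ respectively. Then $|\xi_p-\xi_q|\le5$, so $y,y'\in\psi_p(B_9)$, and hence $y=y'$.

Take $\Phi:=\Psi^{-1}$ and $u_i:=\varphi_p(\zeta_p(\xi_i))$, where $p\in P$ satisfies $d_{ip}<1$. The estimate for $u_i$ follows from~\eqref{eq:coord}.
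\end{proof}

\appendix
\section{Auxiliary lemmata on polygons and nearest points}

\begin{lemma}\label{lm:poly}
For small $\rho>0$ the following hold.
\begin{itemize}
\item[(a)] Suppose $|p-q|\ge(1-\rho^2)\phi_{1/2}(d_S(p,q))$ on $S\times S$. Then points dividing a shortest path in $S$ into equal arcs of length $s\in[\rho,2\rho]$ form a $\rho$-regular polygon.
\item[(b)] Let $(p_j)_{j=0}^J$ be a $\rho$-regular polygon of length $\ell$, and let $e_j=O(\rho^2)$. Then $(p_j+e_j)$ is $\rho$-regular and has length at most $(1+C\rho^2)\ell+|e_0|+|e_J|$.
\end{itemize}
The constants, and the required smallness of $\rho$, depend only on the constants in the hypotheses.
\end{lemma}

\begin{proof}
In~(a) the edges are comparable to $s$, and the parallelogram law gives
\[
|p_{j+1}-2p_j+p_{j-1}|^2\le4s^2-(1-\rho^2)^2\phi_{1/2}(2s)^2\le C\rho^4.
\]
In~(b) regularity is immediate. Let $v_j$ be the unit vector along $p_{j+1}-p_j$, so that $v_{j+1}-v_j=O(\rho)$. The inequality $|a+e|\le|a|+a\cdot e/|a|+|e|^2/(2|a|)$ bounds the new length by
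\[
\ell+\sum_jv_j\cdot(e_{j+1}-e_j)+CJ\rho^3.
\]
After summation by parts, the middle term is at most $|e_0|+|e_J|+CJ\rho^3$. Finally, $J\rho\le C\ell$.
\end{proof}

\begin{lemma}\label{lm:retr}
Let $M$ satisfy \textup{(H1)} with $\tau=1$ and $\delta$ small.
\begin{itemize}
\item[(a)] There is a continuous retraction of $\{z:\dist(z,M)<1/2\}$ onto $M$ that moves each $z$ by at most $2\dist(z,M)$.
\item[(b)] If $\diam\lambda\le\rho\le1/4$, then $\dist(y_\lambda,M)\le2\rho^2+9\delta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $R(z):=\dist(z,M)$, and suppose $0<R=R(z)\le1/2$. If two nearest points subtend an angle $2\theta$ at $z$, their intrinsic distance is at least $2R\theta$, by radial projection. By (H1) and~\eqref{eq:sin}, $2\theta\le8\delta$.

(a) Fix such a $z$ and the unit vector from $z$ toward one of its nearest points. At all points near $z$, this vector has scalar product greater than $1/2$ with every unit vector toward a nearest point. A partition of unity gives a smooth vector field on $\{0<R<1/2\}$, of norm at most $1$, along which $R$ decreases at rate at least $1/2$. The trajectory from $z$ converges to a point of $M$ within time $2R(z)$. Send $z$ to this point, and fix the points of $M$. The displacement bound, together with continuous dependence of trajectories on their initial points, gives continuity.

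(b) We may assume $R_0:=R(y_\lambda)>0$; note that $R_0\le1/4$. Put $\mu:=1-33\delta^2$. Where $0<R\le1/2$, the derivative of $R$ in the direction away from a nearest point is at least $\cos8\delta>\mu$. The maximum of $R(z)-\mu|z-y_\lambda|$ over $|z-y_\lambda|\le1/4$ is at least $R_0>0$, so it can only be attained on the boundary sphere. At a maximizer $z$,
\[
(R_0+\mu/4)^2\le R(z)^2\le\sum_i\lambda_i|z-y_i|^2\le1/16+\rho^2.
\]
Hence $R_0\le(1-\mu)/4+2\rho^2\le9\delta^2+2\rho^2$.
\end{proof}

\end{document}
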